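\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{openquestion}{Open Question}
\newcommand{\wind}[1]{\textup{\textsc{#1-Multiwinner}}}
\newcommand{\DV}{\triangle_{\mathrm V}}
\newcommand{\DC}{\triangle_{\mathrm C}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{coNP}/\mathsf{poly}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\loss}{\operatorname{loss}}

\begin{document}

\title{Kernelization of Multiwinner Determination:\\ Tight Bounds and a Fractional Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far an approval election can be shrunk in polynomial time when the question is whether some $k$-committee has score at least~$d$ under proportional approval voting (PAV) or Chamberlin--Courant approval voting (CCAV). Our main result concerns elections whose incidence graphs are $\delta$-degenerate, for a fixed $\delta\ge2$. For both rules we give a kernel of size $O((k+d)^{\eta})$, where
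\[\eta=\delta+2-\frac1{\delta+1},\]
and we prove that no compression has a smaller exponent unless $\collapse$. We also answer a question of Yang and Wang by giving a kernel of size $O(\DV d^2)$ for PAV, where~$\DV$ is the maximum size of a vote. Finally, if no~$a$ votes share~$b$ candidates, for fixed $a,b\ge2$, we obtain kernels of size $O((k+d)^{a+1})$ for both rules. Under the same assumption, the exponents in these two bounds are optimal as well.
\medskip

\noindent{\bf Keywords:} multiwinner voting, kernelization, proportional approval voting, Chamberlin--Courant approval voting, maximum coverage, degeneracy
\end{abstract}

\section{Introduction}

Proportional approval voting (PAV) and Chamberlin--Courant approval voting (CCAV) are two standard rules for electing a committee from approval ballots. For both, it is $\mathsf{NP}$-hard to decide whether some committee of size~$k$ reaches a given score~$d$~\cite{Aziz,Betzler}. Yang and Wang~\cite{YW} classified these problems under a long list of parameters, including structural parameters of the incidence graph, which joins each vote to the candidates it approves. They proposed kernelization as a next step. In particular, they asked whether PAV has a polynomial kernel with respect to $d+\DV$, where~$\DV$ is the maximum size of a vote.

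The answer is yes, by a short argument. This paper is mainly about how far such a result can be improved, either by making the kernel smaller or by weakening the restriction on the votes. A natural weakening is to bound the degeneracy of the incidence graph. Degeneracy is a common lower bound on four parameters of~\cite{YW}: the maximum size of a vote, the maximum number of approvals of a candidate, the treewidth, and the size of a maximum matching.

For every fixed $\delta\ge2$, we show that the optimal kernel on $\delta$-degenerate elections has exponent $\delta+2-\frac1{\delta+1}$ in $k+d$, unless $\collapse$. Thus the exponent is $11/3$ for $\delta=2$ and $19/4$ for $\delta=3$. The fraction comes from two opposing effects. If~$k$ is large, then all but a few candidates have few approvals, since otherwise the score~$d$ is easily reached. If~$k$ is small, then few candidates need to be kept. The effects balance at $k\approx d^{1/(\delta+1)}$, and we construct instances showing that no further polynomial factor can be saved at this point.

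\bigskip
{\it Organization.} Section~\ref{sec-pre} fixes the notation, and Section~\ref{sec-related} compares our results with earlier work; see Table~\ref{tab} for a summary. Section~\ref{sec-combined} combines the score with the size of votes and of their intersections, and develops tools used afterwards. Section~\ref{sec-structural} contains the main result on degeneracy. Section~\ref{sec-conclusion} lists open questions.

\section{Preliminaries}\label{sec-pre}

We write $[t]=\{1,\dots,t\}$. Hidden constants and degrees of polynomials may depend on the quantities declared to be fixed.

\subsection{Elections}

An {\it election} $E=(C,V)$ consists of a set~$C$ of candidates and a multiset~$V$ of votes, each a subset of~$C$. Different copies of a vote count as different votes. Let $V(c)$ be the votes approving~$c$, and let $V(S)=\bigcup_{c\in S}V(c)$. For $\tau\in\{\mathrm{PAV},\mathrm{CCAV}\}$, the score of a committee $S\subseteq C$ is
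\[\tau(S)=\sum_{v\in V}\sum_{j=1}^{|v\cap S|}w_j.\]
Here $w_j=1/j$ for PAV, while $w_1=1$ and $w_j=0$ for $j\ge2$ for CCAV. Throughout the paper, $\tau$ stands for either rule.

\begin{center}
\begin{tabular}{|ll|}\hline
\multicolumn{2}{|l|}{\wind{$\tau$}}\\ \hline
{\bf Input:} & An election $(C,V)$, an integer $k\le|C|$, and a rational number~$d$.\\
{\bf Question:} & Does some $W\subseteq C$ with $|W|=k$ satisfy $\tau(W)\ge d$?\\ \hline
\end{tabular}
\end{center}

Scores are monotone, so we may equally ask for $|W|\le k$. Instances with $k=0$ or $d\le1$ are solved directly, and we assume $k\ge1$ and $d>1$. We put $\kappa=k+\lceil d\rceil$.

We often use the inequality $\tau(S)\ge|V(S)|$. For $c\notin S$, let
\begin{equation}\label{eq-gain}
\gain(S,c)=\tau(S\cup\{c\})-\tau(S)=|V(c)|-\sum_{v\in V(c)\cap V(S)}\bigl(1-w_{|v\cap S|+1}\bigr).
\end{equation}
Each summand is nonnegative and nondecreasing in $|v\cap S|$. We also let
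\[\loss(S)=\sum_{c\in S}|V(c)|-\tau(S)=\sum_{v\in V}\sum_{j=1}^{|v\cap S|}(1-w_j).\]
The loss is monotone in~$S$. A vote contributes~$0$ to it if it approves at most one member of~$S$, and at least $1/2$ otherwise. We call~$S$ a {\it packing} if no vote approves two of its members, that is, if $\loss(S)=0$.

For $a\ge1$, let $\triangle_a$ be the least positive integer such that every~$a$ different votes have at most~$\triangle_a$ candidates in common. Thus $\triangle_1=\DV$. An election is {\it $K_{a,b}$-free} if no~$a$ votes have~$b$ candidates in common. As in~\cite{YW}, $\DC=\max_c|V(c)|$.

\subsection{Graphs}

The {\it incidence graph} of $(C,V)$ has vertex set $C\cup V$ and an edge between~$c$ and~$v$ whenever $c\in v$. The {\it size}~$|E|$ of an election is the number of vertices and edges of this graph.

A graph is {\it $\delta$-degenerate} if its vertices can be deleted one by one so that each has degree at most~$\delta$ when it is deleted. An election is $\delta$-degenerate if its incidence graph is. A deletion order can be found greedily, and it gives an orientation with all outdegrees at most~$\delta$. In particular, every subgraph on~$t$ vertices has at most~$\delta t$ edges. For a vertex or vertex set~$X$, we write $N^+(X)$ for its out-neighbors and $N^+[X]$ for its out-neighbors together with~$X$.

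If the vertex set of a graph is partitioned into cliques, an {\it independent transversal} is an independent set with one vertex in each clique.

\subsection{Parameterized Complexity}

A {\it compression} is a deterministic polynomial-time many-one reduction to an arbitrary fixed language, with output length bounded in terms of the parameter. A {\it kernel} is a compression to the problem itself. The {\it compression exponent} with respect to a parameter~$t$ is the infimum of all~$\eta$ for which there is a compression to $O(t^\eta)$ bits.

We measure a kernel by the size~$|E|$ of its election. This agrees with the number of bits up to a logarithmic factor. Indeed, $k\le|E|$, no score exceeds~$|E|$, and~$d$ may be rounded up to a multiple of $1/k!$ without changing the answer. Hence $O(|E|\log|E|)$ bits suffice.

Our lower bounds use one external result, a special case of the complementary witness lemma of Dell and van Melkebeek~\cite{DvM}. Let~$t(s)$ be a positive integer-valued polynomial. Suppose that a polynomial-time algorithm maps any~$t(s)$ many 3-CNF formulas on~$s$ variables to a string of length $O(t(s))$, which belongs to a fixed language if and only if one of the formulas is satisfiable. Then $\collapse$.

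From now on, a {\it formula} is a 3-CNF formula on a common set of $s\ge3$ variables. We apply the result above in the following standard form.

\begin{lemma}\label{lem-or}
Fix positive integers $e_1,e_2$. Suppose that a polynomial-time algorithm, given $u\ge2$ and $u^{e_1}$ formulas, outputs an instance of \wind{$\tau$} from a class~$\mathcal I$, with $d=O(s^6u^{e_2})$, that is a Yes-instance if and only if one of the formulas is satisfiable. Then for every $\varepsilon>0$, the instances in~$\mathcal I$ have no compression to $O(d^{e_1/e_2-\varepsilon})$ bits unless $\collapse$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon<e_1/e_2$. The algorithm followed by the compression outputs $O(s^{6e_1/e_2}u^{e_1-\varepsilon e_2})$ bits. This is $O(u^{e_1})$ when~$u$ is a sufficiently large fixed power of~$s$.
\end{proof}

\section{Related Works and Our Contributions}\label{sec-related}

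\subsection{Combined Parameters}

\wind{CCAV} is the same problem as \textsc{Maximum Coverage} and \textsc{Partial Hitting Set}, and it is fixed-parameter tractable with respect to~$d$~\cite{Blaser}. Yang and Wang~\cite{YW} proved that \wind{PAV} is fixed-parameter tractable with respect to $d+\DV$. Gupta et al.~\cite{Gupta} and, independently, Lassota and Sornat~\cite{LS} later showed that~$d$ alone suffices.

Less is known about kernels. For CCAV, Agrawal et al.~\cite{Agrawal} obtained a kernel with $O(\DV d)$ candidates and $O(\DV d^2)$ votes. We obtain size $O(\DV d^2)$ for PAV as well (Corollary~\ref{cor-dv}). We then show that this bound is tight for both rules, at every rational polynomial rate of growth of~$\DV$ in~$d$ (Theorem~\ref{thm-codeg-lower}). Here and below, tightness refers to the exponent and assumes $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathsf{poly}$.

Biclique-free instances have been studied for parameterized approximation and approximate kernels~\cite{Gupta,Jain,Manurangsi}. One step in~\cite{Gupta} is exact: on $K_{a,a}$-free elections, a sunflower rule leaves $O((k\DC^2)^a)$ candidates. Since $\DC<d$ in nontrivial instances, this yields size $O(k^ad^{2a+1})$. We improve the bound to $O((k+d)d^a)$ and prove that the exponent $a+1$ is tight already on $K_{a,2}$-free elections, for every $a\ge2$ (Theorems~\ref{thm-codeg-upper} and~\ref{thm-codeg-lower}).

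\subsection{Structural Parameters}

On forests, the dynamic programs of~\cite{YW} run in polynomial time. On $2$-degenerate elections, both problems are $\mathsf{W[1]}$-hard with respect to~$k$, since this holds even for $\DV=2$~\cite{Aziz,YW}.

A $\delta$-degenerate election is $K_{\delta+1,\delta+1}$-free, so the results above give the exponent $\delta+2$. Theorems~\ref{thm-deg-upper} and~\ref{thm-deg-lower} show that degeneracy improves this exponent by exactly $1/(\delta+1)$. For integer thresholds, the compression exponents remain the same when~$k$ is dropped from the parameter (Corollary~\ref{cor-exponents}).

\subsection{Other Related Works}

Polynomial lower bounds for kernels were developed by Dell and van Melkebeek~\cite{DvM}, Dell and Marx~\cite{DM}, and Hermelin and Wu~\cite{HW}. Brakensiek et al.~\cite{BGJLW} remarked that the tight exponents known to them were all integers, and designed constraint languages realizing every rational exponent at least~$1$. Here the fraction appears in a classical problem on a standard class of sparse inputs.

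We borrow several ideas. The pruning rule of Lemma~\ref{lem-prune} is an ordered variant of the threshold rule of Fafianie and Kratsch~\cite{FK}. Storing a square table of instances in the edges of one graph is an idea from~\cite{DM}. Graphs of low-degree polynomials are a familiar source of sets with small intersections~\cite{NW}.

The closest construction is that of Cygan, Grandoni, and Hermelin~\cite{CGH}, who nearly matched the kernel of Philip, Raman, and Sikdar~\cite{PRS} for \textsc{Dominating Set} on degenerate graphs. They select an instance by covering almost all points of a grid. Lemma~\ref{lem-outer} adapts this idea so that the covering sets are disjoint. The fractional exponent rests on two further ingredients: the second shortlist in Theorem~\ref{thm-deg-upper} and the inner selection in Lemma~\ref{lem-inner}.

\begin{table}[ht]
\caption{Results for PAV and CCAV, where $\kappa=k+\lceil d\rceil$ and $a,b,\delta\ge2$ and the rational $z\ge0$ are fixed. The last column gives numbers of bits that no compression achieves, for any $\varepsilon>0$, unless $\collapse$.}\label{tab}
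\centering\small
\renewcommand\arraystretch{1.6}
\begin{tabular}{|l|l|l|}\hline
elections & kernel size & excluded compression\\ \hline
votes of size at most $\DV$ & $O(\DV d^2)$ (Cor.~\ref{cor-dv}) & $O(d^{2+z-\varepsilon})$ for $\DV\le d^z+1$ (Thm.~\ref{thm-codeg-lower})\\ \hline
$K_{a,b}$-free & $O(\kappa^{a+1})$ (Thm.~\ref{thm-codeg-upper}) & $O(\kappa^{a+1-\varepsilon})$ (Thm.~\ref{thm-codeg-lower})\\ \hline
$\delta$-degenerate & $O(\kappa^{\delta+2-\frac1{\delta+1}})$ (Thm.~\ref{thm-deg-upper}) & $O(\kappa^{\delta+2-\frac1{\delta+1}-\varepsilon})$ (Thm.~\ref{thm-deg-lower})\\ \hline
\end{tabular}
\end{table}

\section{Combined Parameters}\label{sec-combined}

In this section, we combine the score with~$\triangle_a$. The case $a=1$ is the one raised in~\cite{YW}.

\subsection{Kernels}

Our kernels delete candidates that can always be replaced. Call $R\subseteq C$ a {\it shortlist} if the following holds. For every $c\in C\setminus R$ and every $S\subseteq C\setminus\{c\}$ with $|S|<k$ and $\tau(S)<d$, some $c'\in R\setminus S$ satisfies $\gain(S,c')\ge\gain(S,c)$.

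To {\it restrict} an instance to~$R$, we delete all other candidates, delete the empty votes, and replace~$k$ by $\min\{k,|R|\}$. This increases neither~$\triangle_a$ nor the degeneracy.

\begin{lemma}\label{lem-shortlist}
Restricting an instance to a shortlist does not change its answer.
\end{lemma}

\begin{proof}
A solution of the restricted instance has the same score in the original one. Conversely, among the committees~$W$ with $|W|\le k$ and $\tau(W)\ge d$, choose one minimizing $|W\setminus R|$. Suppose that $c\in W\setminus R$, and let $S=W\setminus\{c\}$. By minimality, $\tau(S)<d$. Hence some $c'\in R\setminus S$ gives $\tau(S\cup\{c'\})\ge\tau(W)$, contrary to minimality. So $W\subseteq R$.
\end{proof}

We find shortlists by assigning to each candidate a set $\sigma(c)$, its {\it signature}, and applying the next lemma. Its proof is in the appendix.

\begin{lemma}\label{lem-prune}
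Fix $r\ge1$. Let~$C$ be linearly ordered, let $b\ge0$ and $p,q\ge1$ be integers, and suppose that every $r$-element set is contained in $\sigma(c)$ for at most~$b$ candidates~$c$. In polynomial time one can compute $R\subseteq C$ with
\[|R|\le bp^r+rqp^{r-1}\]
and with the following property. For every $c\in C\setminus R$, every set~$X$ with $|X|\le p$, and every $F\subseteq C$ with $|F|<q$, some $c'\in R\setminus F$ precedes~$c$ and satisfies $\sigma(c')\cap X\subseteq\sigma(c)$.
\end{lemma}

In all applications, we order the candidates by nonincreasing $|V(c)|$.

\begin{theorem}\label{thm-codeg-upper}
For every fixed $a\ge1$, \wind{$\tau$} has a kernel of size $O((\triangle_ad+k)d^a)$.
\end{theorem}

\begin{proof}
If some candidate has at least~$d$ approvals, the answer is Yes. Otherwise, apply Lemma~\ref{lem-prune} with $\sigma(c)=V(c)$, $r=a$, $b=\triangle_a$, $p=\lceil d\rceil$, and $q=k$.

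Let~$c$ and~$S$ be as in the definition of a shortlist. Since $|V(S)|\le\tau(S)<d$, we may take $X=V(S)$ and $F=S$. We obtain $c'\in R\setminus S$ with $|V(c')|\ge|V(c)|$ and $V(c')\cap V(S)\subseteq V(c)$. By~\eqref{eq-gain}, $\gain(S,c')\ge\gain(S,c)$. Thus~$R$ is a shortlist. It has $O(\triangle_ad^a+kd^{a-1})$ candidates, each with fewer than~$d$ approvals, and we restrict the instance to it.
\end{proof}

\begin{corollary}\label{cor-dv}
\wind{$\tau$} has a kernel of size $O(\DV d^2)$.
\end{corollary}

\begin{proof}
Restrict the instance to the candidates with at least one approval, which does not change the answer. If $k\le d$, use Theorem~\ref{thm-codeg-upper} with $a=1$. If $k>d$ and $|V|\ge d$, the answer is Yes, as we can pick an approved candidate from each of $\lceil d\rceil\le k$ votes. If $|V|<d$, the election already has size $O(\DV d)$.
\end{proof}

\subsection{Lower Bounds}

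We first give two tools that are also needed in Section~\ref{sec-structural}. The first lets us prescribe how many seats go to a designated set~$K$ of {\it control} candidates.

\begin{lemma}\label{lem-priority}
Let $(C,V)$ be an election, let $K\subseteq C$, and let $g,p,D$ be positive integers with $g+p\le|C|$ and $D\ge\DC$. Suppose that
\begin{equation}\label{eq-robust}
\loss(S)>|S|-g\qquad\text{for all }S\subseteq K\text{ with }|S|>g.
\end{equation}
Add singleton votes until the candidates in~$K$ have $D+1$ approvals each and the others have~$D$ each. Put $k=g+p$ and $d=kD+g$. Then a $k$-committee has score at least~$d$ if and only if it is a packing with exactly~$g$ members in~$K$.
\end{lemma}

\begin{proof}
Singleton votes do not affect losses. If a $k$-committee~$W$ has $g+e$ members in~$K$, then $\tau(W)=d+e-\loss(W)$. This is less than~$d$ if $e<0$. It is also less than~$d$ if $e>0$, since $\loss(W)\ge\loss(W\cap K)>e$. If $e=0$, it is at least~$d$ exactly when $\loss(W)=0$.
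\end{proof}

The second tool is a graph that selects an index and a truth assignment. Let $\nu=\binom s3$. For $N\ge1$, the {\it assignment graph}~$H_N$ has a vertex $(\gamma,x,\beta)$ for every set~$\gamma$ of three variables, every $x\in[N]$, and every $\beta\in\{0,1\}^\gamma$. Two vertices are adjacent if their indices~$x$ differ or their partial assignments disagree on a common variable.

The triples~$\gamma$ partition~$H_N$ into~$\nu$ cliques of size~$8N$. Its independent transversals correspond exactly to the pairs of an index $x\in[N]$ and an assignment to all~$s$ variables. We say that $\beta\in\{0,1\}^\gamma$ {\it refutes} a formula if it falsifies a clause whose variables all lie in~$\gamma$. An assignment satisfies a formula if and only if none of its restrictions to triples refutes it.

\begin{theorem}\label{thm-codeg-lower}
Fix an integer $a\ge1$, a rational $z\ge0$, and $\varepsilon>0$. Unless $\collapse$, \wind{$\tau$} has no compression to $O(d^{a+1+z-\varepsilon})$ bits. This holds even if~$d$ is an integer, $k\le d$, and
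\[\DV\le d^z+1\quad\text{when }a=1,\qquad\qquad\triangle_a\le d^z\quad\text{when }a\ge2.\]
\end{theorem}

\begin{proof}
Write $z=z_1/z_2$ with integers $z_1\ge0$ and $z_2\ge1$. Given $u\ge2$, put $N=u^{z_2}$ and $\Lambda=u^{z_1}=N^z$. We compose $N^{a+1}\Lambda$ formulas.

Replace each vertex of~$H_N$ by five pairwise nonadjacent copies, and join all copies of adjacent vertices. The resulting $40\nu N$ vertices form the set~$K$ of control candidates. For each edge, create one {\it edge vote} approving its two ends.

Choose a prime~$\rho$ with $|K|\le\rho\le2|K|$, and identify~$K$ with a subset of~$\mathbb F_\rho$. Let~$\mathcal F$ be the set of the~$N^a$ polynomials over~$\mathbb F_\rho$ of degree less than~$a$ with coefficients in $\{0,\dots,N-1\}$. Index the formulas as $\varphi_{x,f,\lambda}$ with $x\in[N]$, $f\in\mathcal F$, and $\lambda\in[\Lambda]$. Create a candidate $(f,\lambda)$ for each $f\in\mathcal F$ and $\lambda\in[\Lambda]$. For each $y\in\mathbb F_\rho$ and each $c\in K$, say a copy of $(\gamma,x,\beta)$, create the {\it test vote}
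\[v(c,y)=\{c\}\cup\{(f,\lambda): f(c)=y\text{ and }\beta\text{ refutes }\varphi_{x,f,\lambda}\}.\]

We apply Lemma~\ref{lem-priority} with $g=5\nu$, $p=1$, and $D=3|K|$. To verify~\eqref{eq-robust}, suppose that $S\subseteq K$ has $5+e$ members with the same triple~$\gamma$, where $e\ge1$. Each of them is adjacent to at least~$e$ of the others. They therefore span at least $5e/2$ edges, which cause a loss of at least $5e/4>e$. These excesses~$e$ sum to at least $|S|-g$ over all triples, and~\eqref{eq-robust} follows.

The packings of~$g$ control candidates are precisely the sets of all copies of an independent transversal of~$H_N$. Consider such a packing, with index~$x$. It remains a packing after adding $(f,\lambda)$ if and only if none of its partial assignments refutes $\varphi_{x,f,\lambda}$. So we have a Yes-instance if and only if some formula is satisfiable. Moreover, $k\le d$ and $N\le d=O(s^6N)$.

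It remains to bound~$\triangle_a$. If $a=1$, the polynomials are constant, and every vote has size at most $\Lambda+1$. Let $a\ge2$, and take~$a$ different votes. A singleton vote or an edge vote shares at most one candidate with any other vote. Two different test votes with the same~$c$ share only~$c$. In the remaining case, we have test votes $v(c_1,y_1),\dots,v(c_a,y_a)$ with distinct~$c_i$. They share no control candidate, and at most one $f\in\mathcal F$ passes through all the points $(c_i,y_i)$. Thus $\triangle_a\le\Lambda$.

Since $\Lambda\le d^z$, the theorem follows from Lemma~\ref{lem-or} with $e_1=(a+1)z_2+z_1$ and $e_2=z_2$.
\end{proof}

\section{Structural Parameters}\label{sec-structural}

We now turn to degeneracy. Throughout this section, $\delta\ge2$ is fixed and
\[\eta=\delta+2-\frac1{\delta+1}=\frac{\delta^2+3\delta+1}{\delta+1}.\]

\subsection{A Kernel for Degenerate Elections}

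We compute two shortlists and keep the smaller one. The first replaces a candidate by one whose already represented votes are among its own. The second allows the votes to be different, provided they are no better represented. This can be certified from the fewer than~$k$ other committee members and their out-neighbors.

\begin{theorem}\label{thm-deg-upper}
For every fixed $\delta\ge2$, \wind{$\tau$} on $\delta$-degenerate elections has a kernel of size
\begin{equation}\label{eq-two}
O\Bigl(\frac{\kappa^2}{k}\cdot\min\bigl\{\kappa^\delta,\;k^{\delta(\delta+1)}\bigr\}\Bigr),
\end{equation}
where $\kappa=k+\lceil d\rceil$. In particular, the size is $O(\kappa^\eta)$. The output election is $\delta$-degenerate.
\end{theorem}

\begin{proof}
Let~$C_0$ consist of~$k$ candidates with the most approvals. If $|V(C_0)|\ge d$, the answer is Yes. Otherwise, the subgraph induced by $C_0\cup V(C_0)$ has at most $\delta\kappa$ edges. Consequently,
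\begin{equation}\label{eq-degree}
\sum_{c\in C_0}|V(c)|\le\delta\kappa,\qquad\text{and}\qquad|V(c)|\le\frac{\delta\kappa}{k}\quad\text{for all }c\notin C_0.
\end{equation}

Orient the incidence graph with outdegrees at most~$\delta$, and put $q=k+\delta\lceil d\rceil$. For a committee~$S$ with $|S|<k$ and $\tau(S)<d$, let
\[F_S=S\cup N^+(V(S)).\]
Then $|F_S|<q$. If $c'\notin F_S$, no edge is directed from $V(S)$ to~$c'$, so
\begin{equation}\label{eq-out}
V(c')\cap V(S)\subseteq N^+(c').
\end{equation}

\noindent{\bf The first shortlist.} Apply Lemma~\ref{lem-prune} with $\sigma(c)=N^+(c)$, $r=\delta+1$, $b=0$, $p=\lceil d\rceil$, and the above~$q$. This gives a set~$R_1$ of size $O(\kappa^{\delta+1})$.

For $c\notin R_1$ and~$S$ as in the definition of a shortlist, take $X=V(S)$ and $F=F_S$. The resulting $c'\in R_1\setminus S$ has at least as many approvals as~$c$. By~\eqref{eq-out},
\[V(c')\cap V(S)=\sigma(c')\cap X\subseteq V(c).\]
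Hence $\gain(S,c')\ge\gain(S,c)$ by~\eqref{eq-gain}, and~$R_1$ is a shortlist.
\medskip

\noindent{\bf The second shortlist.} Enumerate the out-neighbors of each candidate~$c$ as $v_1(c),v_2(c),\dots$, and define
\[\sigma(c)=\bigcup_{h=1}^{|N^+(c)|}\{h\}\times N^+[v_h(c)].\]
Each set $N^+[v_h(c)]$ consists of one vote and at most~$\delta$ candidates, so $|\sigma(c)|\le\delta(\delta+1)$. Apply Lemma~\ref{lem-prune} with $r=\delta(\delta+1)+1$, $b=0$, $p=\delta(\delta+1)k$, and the same~$q$. This gives a set~$R_2$ of size $O(\kappa k^{\delta(\delta+1)})$.

For $c\notin R_2$ and~$S$ as in the definition of a shortlist, take $X=[\delta]\times N^+[S]$ and $F=F_S$. Note that $|X|\le p$. We obtain $c'\in R_2\setminus F_S$ with $|V(c')|\ge|V(c)|$ and $\sigma(c')\cap X\subseteq\sigma(c)$.

Consider a vote $v'\in V(c')\cap V(S)$. By~\eqref{eq-out}, $v'=v_h(c')$ for some~$h$. We claim that $v_h(c)$ exists and contains $v'\cap S$.
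\begin{itemize}
\item If $v'\in N^+(S)$, then $(h,v')\in\sigma(c')\cap X\subseteq\sigma(c)$. The only vote paired with~$h$ in $\sigma(c)$ is $v_h(c)$, so $v_h(c)=v'$.
\item If $v'\notin N^+(S)$, then all edges between~$v'$ and~$S$ leave~$v'$. The nonempty set $\{h\}\times(v'\cap S)$ is thus contained in $\sigma(c')\cap X\subseteq\sigma(c)$. So $v_h(c)$ exists and approves every member of $v'\cap S$.
\end{itemize}
The map $v_h(c')\mapsto v_h(c)$ is therefore an injection from $V(c')\cap V(S)$ to $V(c)\cap V(S)$ that does not decrease the number of approved members of~$S$. By~\eqref{eq-gain}, $\gain(S,c')\ge\gain(S,c)$, and~$R_2$ is a shortlist.
\medskip

\noindent{\bf The size.} Restrict the instance to the smaller shortlist~$R$. By~\eqref{eq-degree}, the result has size $O(\kappa+|R|\kappa/k)$, which gives~\eqref{eq-two}. If $k\ge\kappa^{1/(\delta+1)}$, then $\kappa^{\delta+2}/k\le\kappa^\eta$. Otherwise, $\kappa^2k^{\delta(\delta+1)-1}\le\kappa^\eta$.
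\end{proof}

\subsection{A Matching Lower Bound}

We build elections on which all the estimates above are tight at once. Up to factors polynomial in~$s$, the committee has~$u$ members, every candidate has~$u^\delta$ approvals, and $d=u^{\delta+1}$. The number of formulas is
\[u^{\delta^2}\cdot u^{\delta+1}\cdot u^{2\delta}=u^{\delta^2+3\delta+1}.\]
The committee selects one of $u^{\delta^2}$ districts, then one of $u^{\delta+1}$ blocks in that district, and then one of $u^{2\delta}$ formulas in that block.

Formally, a {\it district} with label set~$P$ and target $p\ge1$ is a graph on at least~$p$ vertices in which each vertex~$c$ carries~$\delta$ labels $\pi_1(c),\dots,\pi_\delta(c)\in P$. A {\it solution} is an independent set of~$p$ vertices on which each of the maps $\pi_1,\dots,\pi_\delta$ is injective.

Edges will become votes of size two, and labels will become large votes. This is why a vertex may have many neighbors but only~$\delta$ labels.

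\begin{lemma}\label{lem-inner}
Given $u\ge2$ and $u^{3\delta+1}$ formulas, one can construct in polynomial time a district of maximum degree $O(s^3u^\delta)$ that has a solution if and only if one of the formulas is satisfiable. Its label set~$P$ and target~$p$ depend only on $s,u,\delta$, and both $|P|$ and~$p$ are $O(s^3u)$.
\end{lemma}

\begin{proof}
Put $N=u^\delta$ and $\mu=\nu+1$.
\medskip

\noindent{\bf Blocks.} Given~$N^2$ formulas $\varphi_{x,x'}$ with $x,x'\in[N]$, we form a {\it block} by adding to~$H_N$ a new clique on~$[N]$. We join its vertex~$x'$ to $(\gamma,x,\beta)$ whenever~$\beta$ refutes $\varphi_{x,x'}$. A block is partitioned into~$\mu$ cliques of size at most~$8N$, which we call its {\it colors} $1,\dots,\mu$. It has an independent transversal if and only if one of its formulas is satisfiable.

Divide the input into $u^{\delta+1}$ groups of~$N^2$ formulas. Call the resulting blocks $B_{y,z}$, where $y\in\mathbb Z_u^\delta$ and $z\in\{0,\dots,u-1\}$. We add {\it shifters}, which make all colors use the same~$y$, and {\it blockers}, which make them use the same~$z$.
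\medskip

\noindent{\bf Vertices and labels.} There is a {\it shifting role} $(j,i,t)$ for every $j\in[\mu]$, $i\in[\delta]$, and $t\in[u-1]$. There is a {\it blocking role}~$t$ for every $t\in[u-1]$. Fix a linear order of all roles. Let~$P$ be the disjoint union of the set of roles and $[\mu]\times\mathbb Z_u$, and put
\[p=\mu\bigl(\delta(u-1)+1\bigr)+(u-1).\]
This is the number of roles plus the number of colors. The district has the following vertices.
\begin{itemize}
\item All vertices of all blocks. A vertex of color~$j$ in $B_{y,z}$ has $i$-th label $(j,y_i)$ for each $i\in[\delta]$.
\item A shifter for each shifting role $(j,i,t)$ and each $y\in\mathbb Z_u^\delta$. Its $i$-th label is $(j,y_i+t)$, with addition modulo~$u$. Its other labels are equal to its role.
\item A blocker $\langle t,y,e\rangle$ for each blocking role~$t$, each $y\in\mathbb Z_u^\delta$, and each $e\in\{t-1,t\}$. All its labels are equal to its role.
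\end{itemize}
In each case, we call~$y$ the {\it position} of the vertex.
\medskip

\noindent{\bf Edges.} We keep the edges inside the blocks and join
\begin{enumerate}
\item[(E1)] any two vertices with consecutive roles and different positions;
\item[(E2)] $\langle t,y,t\rangle$ and $\langle t+1,y,t\rangle$, for all~$y$ and all $t\in[u-2]$; and
\item[(E3)] each blocker $\langle t,y,e\rangle$ and every vertex of $B_{y,e}$.
\end{enumerate}
Each role has at most~$2N$ vertices. Each block has at most $8\mu N$ vertices and is adjacent to at most two blockers. So the maximum degree is at most $8\mu N+4N+2=O(s^3u^\delta)$.
\medskip

$(\Rightarrow)$ Let~$I$ be a solution. Since $\delta\ge2$, two vertices with the same role agree in one of their labels. Thus~$I$ has at most one vertex of each role.

Fix a color~$j$, and let~$n_j$ be the number of block vertices of color~$j$ in~$I$. Let~$m_j$ be~$n_j$ plus the number of shifters in~$I$ with a role $(j,\cdot,\cdot)$. If $n_j=0$, then $m_j\le\delta(u-1)$. Suppose that $n_j\ge1$. For each~$i$, these~$n_j$ vertices and the shifters in~$I$ with a role $(j,i,\cdot)$ have distinct $i$-th labels in $\{j\}\times\mathbb Z_u$. Hence
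\[m_j\le n_j+\delta(u-n_j)=\delta(u-1)+1-(\delta-1)(n_j-1).\]
In all cases $m_j\le\delta(u-1)+1$, and equality requires $n_j=1$. There are at most $u-1$ blockers in~$I$, and $|I|=p$. Therefore~$I$ has exactly one block vertex of each color and exactly one vertex of each role.

By~(E1), all shifters and blockers in~$I$ have the same position~$y$. The shifters with roles $(j,i,\cdot)$ use every $i$-th label in $\{j\}\times\mathbb Z_u$ except $(j,y_i)$. It follows that the block vertex of color~$j$ also has position~$y$.

Let the blockers in~$I$ be $\langle t,y,e_t\rangle$ for $t\in[u-1]$. Only consecutive values~$e_t$ could coincide, and~(E2) rules this out. So they include every element of $\{0,\dots,u-1\}$ except one, say~$z$. By~(E3), all block vertices of~$I$ lie in $B_{y,z}$. They form an independent transversal of this block, so one of its formulas is satisfiable.

$(\Leftarrow)$ Suppose that $B_{y,z}$ has an independent transversal. Add to it all shifters with position~$y$, the blockers $\langle t,y,t-1\rangle$ for $t\le z$, and the blockers $\langle t,y,t\rangle$ for $t>z$. These~$p$ vertices have the same position, and the last entries of the blockers are distinct and different from~$z$. So the set is independent. In coordinate~$i$, a label that is a role is used by at most one chosen vertex, namely the one with that role. Each label in $\{j\}\times\mathbb Z_u$ is used exactly once. Thus the set is a solution.
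\end{proof}

The next lemma selects one of many districts without using any additional label.

\begin{lemma}\label{lem-outer}
Let $u\ge2$, and let $u^{\delta^2}$ districts be given, all with label set~$P$, target~$p$, and maximum degree at most~$D_0$. In polynomial time one can construct a $\delta$-degenerate instance of \wind{$\tau$} that is a Yes-instance if and only if one of the districts has a solution. It has $k=p+O(u)$ and an integer threshold
\[k\le d=O\bigl(k\,(D_0+u^\delta+|P|u^{\delta-1})\bigr).\]
\end{lemma}

\begin{proof}
Call the elements of $A=[u]^\delta$ {\it addresses}. Index the districts as~$L_x$, where $x=(x^1,\dots,x^\delta)\in A^\delta$, and take them to be vertex-disjoint. Their vertices are the {\it local} candidates.
\medskip

\noindent{\bf The control graph.} For each $i\in[\delta]$, we create the following control candidates:
\begin{itemize}
\item $\mathrm{select}(i,\alpha)$ for every address~$\alpha$;
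\item $\mathrm{node}(i,\theta)$ for every word $\theta\in[u]^\ell$ with $\ell\in[\delta]$; and
\item $\mathrm{idle}(i,\ell,t)$ for every $\ell\in[\delta]$ and $t\in[u]$.
\end{itemize}
There are $O(u^\delta)$ control candidates in total. We partition them into $g=\delta(1+\delta u)$ cliques. The clique $Q(i)$ consists of all $\mathrm{select}(i,\alpha)$. The clique $Q(i,\ell,t)$ consists of $\mathrm{idle}(i,\ell,t)$ and all $\mathrm{node}(i,\theta)$ such that~$\theta$ has length~$\ell$ and ends in~$t$.

The only other edges of the control graph join $\mathrm{select}(i,\alpha)$ to all but one member of each $Q(i,\ell,t)$. The exception is
\[\mathrm{idle}(i,\ell,t)\quad\text{if }t=\alpha_\ell,\qquad\qquad\mathrm{node}(i,\alpha_1\cdots\alpha_{\ell-1}t)\quad\text{if }t\ne\alpha_\ell.\]
Hence for every $x\in A^\delta$ there is exactly one independent transversal~$K_x$ containing $\mathrm{select}(i,x^i)$ for all~$i$, and there are no other independent transversals.
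\medskip

\noindent{\bf Votes.} For every edge of the control graph or of a district, create three votes approving its two ends. For every $i\in[\delta]$, $\alpha\in A$, and $\lambda\in P$, create the {\it label vote}
\[v(i,\alpha,\lambda)=\{\mathrm{node}(i,\alpha_1\cdots\alpha_\ell):\ell\in[\delta]\}\ \cup\bigcup_{x:\,x^i=\alpha}\{c\in L_x:\pi_i(c)=\lambda\}.\]
If $\alpha=x^i$, this vote approves no member of~$K_x$. If $\alpha\ne x^i$, it approves exactly one, namely the node for the shortest prefix of~$\alpha$ that is not a prefix of~$x^i$. In particular, every~$K_x$ is a packing.

A local candidate lies in exactly~$\delta$ label votes, and a control candidate lies in at most $|P|u^{\delta-1}$. Thus $\DC=O(D_0+u^\delta+|P|u^{\delta-1})$. Any $g+e$ control candidates, with $e\ge1$, span at least~$e$ edges inside the~$g$ cliques. Their loss is at least $3e/2>e$, so~\eqref{eq-robust} holds. We complete the instance by Lemma~\ref{lem-priority} with $D=\DC$, which gives the stated values of~$k$ and~$d$.
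\medskip

\noindent{\bf Degeneracy.} First delete the singleton votes and the votes created for edges, which have degree at most $2\le\delta$. Next delete the local candidates, which now have degree~$\delta$. Then delete the label votes, each of which now has only its~$\delta$ nodes as neighbors. The remaining vertices are isolated. So the election is $\delta$-degenerate.
\medskip

$(\Rightarrow)$ By Lemma~\ref{lem-priority}, a $k$-committee of score at least~$d$ is a packing of~$g$ control candidates and~$p$ local candidates. Its control candidates are independent in the control graph, so they form~$K_x$ for some~$x$. Consider a candidate~$c$ of a district $L_y$ with $y^i\ne x^i$ for some~$i$. The vote $v(i,y^i,\pi_i(c))$ approves both~$c$ and a member of~$K_x$, so~$c$ is not elected. Hence all~$p$ local members lie in~$L_x$. Since they form a packing, they are independent and have distinct $i$-th labels for every~$i$. They are a solution of~$L_x$.

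$(\Leftarrow)$ Let~$I$ be a solution of~$L_x$. Both~$I$ and~$K_x$ are packings. Only a label vote can approve both a local and a control candidate. The label votes meeting~$I$ have the form $v(i,x^i,\lambda)$ and therefore miss~$K_x$. So $K_x\cup I$ is a packing, and it has score at least~$d$ by Lemma~\ref{lem-priority}.
\end{proof}

\begin{theorem}\label{thm-deg-lower}
Fix $\delta\ge2$ and $\varepsilon>0$. Unless $\collapse$, \wind{$\tau$} on $\delta$-degenerate elections has no compression to
\[O\bigl((k+d)^{\delta+2-\frac1{\delta+1}-\varepsilon}\bigr)\]
bits. This holds even if~$d$ is an integer and $k\le d$.
\end{theorem}

\begin{proof}
Divide $u^{\delta^2+3\delta+1}$ formulas into $u^{\delta^2}$ groups of size $u^{3\delta+1}$. Turn each group into a district by Lemma~\ref{lem-inner}, and combine the districts by Lemma~\ref{lem-outer}. The resulting $\delta$-degenerate instance is a Yes-instance if and only if some formula is satisfiable. It has $k=O(s^3u)$ and $k\le d=O(s^6u^{\delta+1})$. Now apply Lemma~\ref{lem-or} with $e_1=\delta^2+3\delta+1$ and $e_2=\delta+1$.
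\end{proof}

We end the section by removing~$k$ from the parameter when the threshold is an integer. For CCAV, this condition is no restriction.

\begin{corollary}\label{cor-exponents}
Assume $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathsf{poly}$, and consider \wind{$\tau$} with integer thresholds, parameterized by~$d$ alone. For fixed $\delta,a,b\ge2$, its compression exponent is $\delta+2-\frac1{\delta+1}$ on $\delta$-degenerate elections and $a+1$ on $K_{a,b}$-free elections.
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{thm-deg-lower} and Theorem~\ref{thm-codeg-lower} with $z=0$. For the upper bounds, first restrict the instance to the candidates with at least one approval. If $k\le d$, use Theorem~\ref{thm-deg-upper} or~\ref{thm-codeg-upper}. If $k>d$, we may assume $|V|<d$, as in Corollary~\ref{cor-dv}. For CCAV the answer is then No.

For PAV, the answer is Yes if both~$k$ and~$\DV$ are at least~$3^d$, because one vote can then contribute at least $\ln3^d>d$. Otherwise, as $k\le|C|\le d\DV$, we have $k\le d\,3^d$. We output~$k$, $d$, and each distinct set $V(c)$ with its multiplicity, capped at~$k$ and written in binary. This determines the answer and takes $O(d)$ bits per set.

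In a $\delta$-degenerate election, every candidate with more than~$\delta$ approvals lies in $N^+(V)$. There are at most $\delta d$ such candidates, and hence $O(d^\delta)$ distinct sets in all. In a $K_{a,b}$-free election, at most $(b-1)\binom{|V|}{a}$ candidates have~$a$ or more approvals, so there are $O(d^a)$ distinct sets. The output has $O(d^{\delta+1})$ and $O(d^{a+1})$ bits, respectively, which is within the claimed bounds.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathsf{poly}$, we have determined the optimal kernel exponents of PAV and CCAV, with respect to the score and the committee size, on elections with short votes, without bicliques, and of bounded degeneracy. The two rules have the same exponent in every case. The lower bounds use only the gap between~$w_1$ and~$w_2$. They carry over to every Thiele rule with $1=w_1>w_2\ge w_3\ge\dots\ge0$, once the three copies of a vote and the five copies of a vertex are replaced by more than $2/(1-w_2)$ copies.

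Two questions remain. Our hard degenerate instances have~$k$ close to $d^{1/(\delta+1)}$, where~\eqref{eq-two} is largest. They do not show that~\eqref{eq-two} is tight for larger committees.

\begin{openquestion}
What is the optimal kernel size on $\delta$-degenerate elections when $k\approx d^{z}$ for a fixed~$z$ with $\frac1{\delta+1}<z\le1$?
\end{openquestion}

Under PAV, a committee may be exponentially larger than its score. A rational threshold may then need exponentially many bits, and the proof of Corollary~\ref{cor-exponents} does not apply.

\begin{openquestion}
Does \wind{PAV} with arbitrary rational thresholds have a polynomial kernel with respect to~$d$ alone on $\delta$-degenerate elections?
\end{openquestion}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem-prune}]
Put $T_r=b$ and $T_h=pT_{h+1}+q$ for $h=r-1,\dots,0$. Start with $R=\emptyset$ and scan the candidates in order. Call a set~$Y$ with $|Y|<r$ {\it saturated} if it is contained in the signatures of $T_{|Y|}$ current members of~$R$. Add~$c$ to~$R$ unless $\sigma(c)$ contains a saturated set. For fixed~$r$, this takes polynomial time.

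At all times, every set~$Y$ with $|Y|\le r$ is contained in the signatures of at most $T_{|Y|}$ members of~$R$. This follows from the rule if $|Y|<r$, and from the hypothesis if $|Y|=r$. Taking $Y=\emptyset$ gives
\[|R|\le T_0=bp^r+q(1+p+\dots+p^{r-1})\le bp^r+rqp^{r-1}.\]

Suppose that~$c$ was rejected because of a saturated set $Y\subseteq\sigma(c)$ of size~$h$. Then~$T_h$ members of~$R$ precede~$c$ and have~$Y$ in their signatures. Each element of $X\setminus Y$ lies in at most $T_{h+1}$ of these signatures. So at least $T_h-pT_{h+1}=q$ of these candidates~$c'$ satisfy $\sigma(c')\cap X\subseteq Y\subseteq\sigma(c)$. Since $|F|<q$, one of them lies outside~$F$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Agrawal} A.~Agrawal, P.~Choudhary, P.~Jain, L.~Kanesh, V.~Sahlot, and S.~Saurabh. Hitting and covering partially. In {\it COCOON}, 2018.

\bibitem{Aziz} H.~Aziz, S.~Gaspers, J.~Gudmundsson, S.~Mackenzie, N.~Mattei, and T.~Walsh. Computational aspects of multi-winner approval voting. In {\it AAMAS}, 2015.

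\bibitem{Betzler} N.~Betzler, A.~Slinko, and J.~Uhlmann. On the computation of fully proportional representation. {\it J. Artif. Intell. Res.}, 47, 2013.

\bibitem{Blaser} M.~Bl\"aser. Computing small partial coverings. {\it Inf. Process. Lett.}, 85(6), 2003.

\bibitem{BGJLW} J.~Brakensiek, V.~Guruswami, B.~M.~P. Jansen, V.~Lagerkvist, and M.~Wahlstr\"om. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.

\bibitem{CGH} M.~Cygan, F.~Grandoni, and D.~Hermelin. Tight kernel bounds for problems on graphs with small degeneracy. {\it ACM Trans. Algorithms}, 13(3), 2017. arXiv:1305.4914.

\bibitem{DM} H.~Dell and D.~Marx. Kernelization of packing problems. In {\it SODA}, 2012.

\bibitem{DvM} H.~Dell and D.~van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. {\it J. ACM}, 61(4), 2014.

\bibitem{FK} S.~Fafianie and S.~Kratsch. A shortcut to (sun)flowers: Kernels in logarithmic space or linear time. In {\it MFCS}, 2015.

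\bibitem{Gupta} S.~Gupta, P.~Jain, S.~Saha, S.~Saurabh, and A.~Upasana. More efforts towards fixed-parameter approximability of multiwinner rules. arXiv:2505.12699, 2025.

\bibitem{HW} D.~Hermelin and X.~Wu. Weak compositions and their applications to polynomial lower bounds for kernelization. In {\it SODA}, 2012.

\bibitem{Jain} P.~Jain, L.~Kanesh, F.~Panolan, S.~Saha, A.~Sahu, S.~Saurabh, and A.~Upasana. Parameterized approximation scheme for biclique-free Max $k$-Weight SAT and Max Coverage. In {\it SODA}, 2023.

\bibitem{LS} A.~Lassota and K.~Sornat. Algorithms for structured elections under Thiele voting rules. In {\it AAAI}, 2026. arXiv:2607.28575.

\bibitem{Manurangsi} P.~Manurangsi. Improved FPT approximation scheme and approximate kernel for biclique-free Max $k$-Weight SAT: Greedy strikes back. {\it Theor. Comput. Sci.}, 2025.

\bibitem{NW} N.~Nisan and A.~Wigderson. Hardness vs randomness. {\it J. Comput. Syst. Sci.}, 49(2), 1994.

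\bibitem{PRS} G.~Philip, V.~Raman, and S.~Sikdar. Polynomial kernels for dominating set in graphs of bounded degeneracy and beyond. {\it ACM Trans. Algorithms}, 9(1), 2012.

\bibitem{YW} Y.~Yang and J.~Wang. Parameterized complexity of multiwinner determination: More effort towards fixed-parameter tractability. {\it Auton. Agents Multi-Agent Syst.}, 37(2), 2023. arXiv:2107.04685.

\end{thebibliography}

\end{document}
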